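# The Computational Value of a Second Answer in Multi-Choice Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the top-two model of Jeong and Chung (2023), every task has a ground truth and its own confusing answer. We ask how many answers per task are needed to train a classifier efficiently on such data. The ground truth is a $K$-class linear function of $d$ arbitrarily distributed features, and the confusing answer is arbitrary.

When task difficulty is independent of the features and the top-two answers, two answers per task give arbitrarily small error in polynomial time. One answer suffices statistically, but with many choices it is computationally almost useless, at any constant confusion rate $\eta>0$. For fixed $K$ with $\eta K$ large, beating random guessing by a constant has statistical query complexity $d^{\Omega(\sqrt{\eta K}/\log(\eta K))}$. Under the subexponential Learning with Errors assumption, no polynomial-time algorithm reaches accuracy $K^{-0.99}$ for a suitable $K=\mathrm{polylog}(d)$. Under this assumption, the efficient learnability of halfspaces with Massart noise therefore has no multi-class extension, even at a known noise rate of 1%.

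When the answer distribution varies arbitrarily across tasks, subject to a constant gap in favor of the truth, we give a quasi-polynomial algorithm. From two answers onward, its error bound is independent of $K$ and decays exponentially in the number of answers.

## 1. Introduction

Crowdsourced answers are usually collected to train a classifier, and their errors have structure. A photograph of a wolf may be taken for a dog or for a fox, depending on the photograph. Jeong and Chung (2023) describe this by giving each task two plausible answers. They recover both from many answers per task, and they report that networks trained on top-two soft labels generalize better than networks trained on hard labels.

This leaves a basic question about training. When tasks have features, information can be pooled across tasks, and one answer per task suffices given unlimited computation. Does an *efficient* learner need more?

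For two choices it does not: halfspaces are learnable in polynomial time under random classification noise (Blum et al., 1998). Even if the flipping probability varies arbitrarily below a bound $\eta<1/2$, error $\eta+\epsilon$ against the noisy labels is achievable (Diakonikolas et al., 2019).

With many choices, a task can also select *which* wrong answer it attracts. We show that this freedom alone makes learning hard, and that a second answer removes the hardness. Our contributions are as follows.

- *One answer is hard.* Suppose that every answer is correct with probability exactly $1-\eta$, for any constant $\eta\in(0,1/2)$. With sufficiently many choices, efficient learners do little better than guessing. We prove this unconditionally for statistical query (SQ) algorithms, and for all algorithms under subexponential Learning with Errors (LWE). This is the main result (Theorem 3).
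- *Two answers are easy.* If task difficulty is independent of the features and the top-two answers, two answers give arbitrarily small error in polynomial time. The distributions of difficulty and worker reliability need not be known (Theorem 1). Replacing the raw answers by their majority vote restores the hardness (Corollary 1).
- *Arbitrary task-dependent confusion.* Assume only that the truth has probability at least $\alpha$ and each wrong label at most $\rho<\alpha$. We then learn in quasi-polynomial time, up to an explicit error (Theorem 2). For example, if every answer is correct with probability at least 90%, two answers give error $1/72+\epsilon$ for every $K$.

## 2. Related works

**Repeated labeling.** Whether to relabel an example or label a new one has been studied mostly as a statistical question (Sheng et al., 2008; Khetan et al., 2018; Cheng et al., 2022). Awasthi et al. (2017) obtain efficient learners by adaptively requesting many labels on selected examples. Here the number of answers per task is a constant.

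**Binary label noise.** Following Diakonikolas et al. (2019), Massart halfspaces were shown to be hard to learn below error $\Omega(\eta)$. This holds for SQ algorithms (Diakonikolas and Kane, 2022) and under LWE (Diakonikolas et al., 2022). Nasser and Tiegel (2022) obtained the sharp SQ value $\eta$. These barriers vanish as $\eta\to0$. Ours stays close to error one.

**Multi-class label noise.** A known, well-conditioned confusion matrix shared by all tasks can be inverted inside the loss (Patrini et al., 2017). The closest work to ours is Diakonikolas, Ma, Ren and Tzamos (2025), who prove SQ lower bounds for singular confusion matrices. They also rule out beating random guessing, but with a class whose labels are nearly uniform. In our instances every single task is answered correctly with probability $1-\eta$. We know of no earlier hardness result for weak multi-class linear learning with uniformly small noise. We also know of no earlier distribution-free quasi-polynomial algorithm for multi-class Massart noise.

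**Borrowed techniques.** The polynomial embedding is from Diakonikolas and Kane (2022), and the slightly shifted combs are from Nasser and Tiegel (2022). The conversion of LWE samples into combs of varying period follows Bruna et al. (2021) and Diakonikolas et al. (2022). The new steps in the lower bounds are the use of a separate secret for each class and the two couplings that join the classes. Algorithm 2 uses Forster transforms (Diakonikolas et al., 2021) and the residual updates of Hébert-Johnson et al. (2018).

**Notation.** We write $[K]=\{1,\dots,K\}$. The Chebyshev polynomial of degree $j$ is $T_j$, and $\mathcal N$ is the standard Gaussian measure on $\mathbb R^n$.

## 3. Model and Problem Setup

Tasks are i.i.d. tuples $(x,g,h,q)$. The feature vector $x\in\mathbb Z^d$, $d\ge2$, has $b$-bit entries and an arbitrary distribution. The ground truth $g\in[K]$ is linear: for some unknown $w_1,\dots,w_K$,
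$$\langle w_g,x\rangle>\langle w_k,x\rangle\quad\text{for all }k\ne g .$$
The confusing answer $h\neq g$ has an arbitrary joint law with $x$. The confusion probability is $q\in(1/2,1]$.

Each task receives $L$ answers $A_1,\dots,A_L$ from independently drawn workers. A worker of reliability $p$ guesses uniformly with probability $1-p$. Otherwise the worker reports $g$ or $h$, with probabilities $q$ and $1-q$. Let $\bar p=\mathbb Ep>0$. Given the task, the answers are i.i.d. with law
$$\pi_k=\bar p\,\big(q\,\mathbf 1\{k=g\}+(1-q)\mathbf 1\{k=h\}\big)+\frac{1-\bar p}{K}.\tag{1}$$

The learner observes $(x,A_1,\dots,A_L)$ and outputs any classifier $f$ that can be evaluated within its time bound. The *error* is $\mathbb P(f(x)\ne g)$, and the *accuracy* is one minus the error. An SQ learner (Kearns, 1998) instead receives expectations of $[-1,1]$-valued functions of an observation, up to an adversarial error called the tolerance.

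We say that **difficulty is independent** if $q$ is independent of $(x,g,h)$. In that case we set
$$\eta=1-\mathbb Eq,\qquad \gamma=\bar p\,(1-2\eta).$$
For every $f$, (1) then gives
$$\gamma\,\mathbb P(f(x)\neq g)\le \mathbb P(A_1=g)-\mathbb P(A_1=f(x))\le \mathbb P(f(x)\neq g).\tag{2}$$
So maximizing empirical agreement over linear classifiers attains error $\epsilon$ from $\mathrm{poly}(d,K,1/\gamma,1/\epsilon)$ tasks with one answer each. The obstacle we study is purely computational.

**Cancelling the confusing answer.** Two answers admit a signed statistic whose mean does not involve $h$.

**Proposition 1.** *Assume that difficulty is independent. Put $u=(1-\bar p)/K$ and $c=\bar p\,\mathbb E(1-q)^2/\mathbb E(1-q)$, with $c=0$ if $\eta=0$. Define*
$$Z_k=(\mathbf 1\{A_1=k\}-u)(\mathbf 1\{A_2=k\}-u-c).$$
*Then $\mathbb E[Z_k\mid x,g,h]=\Gamma\,\mathbf 1\{k=g\}$ for a constant $\Gamma\in[\gamma^2/4,1]$.*

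The proof is in Appendix A.

## 4. Proposed Algorithms

### 4.1 Independent difficulty

By Proposition 1, any expectation over clean data can be computed from doubly answered tasks:
$$\mathbb E\,\phi(x,g)=\Gamma^{-1}\sum_k\mathbb E[\phi(x,k)Z_k].\tag{3}$$

**Algorithm 1.**

1. For each $(u,c,\Gamma)$ in a fine grid of $[0,1]^2\times[\gamma^2/4,1]$, run an SQ halfspace learner on every pair of classes, answering its queries by (3).
2. For each grid point, form the classifier that predicts the class winning all its comparisons. If there is none, predict class 1.
3. Return the classifier that agrees most often with $A_1$ on fresh tasks.

### 4.2 Arbitrary task-dependent confusion

Without independence, the cancellation is no longer exact. We use instead statistics $Z_k\in[-1,1]$ of the answers that satisfy only
$$z_k(x):=\mathbb E[Z_k\mid x]\le0\quad\text{whenever }k\text{ is not the ground truth at }x.\tag{4}$$
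They are specified in Appendix C. The algorithm fits a function $F_k$ to each $z_k$. We will show that if two fits are both positive on a sizable region, a monomial of low degree detects an error in one of them.

**Algorithm 2.** The parameters are $\tau,\vartheta>0$ and a degree $J$. Start from $F_k\equiv0$ and repeat the following with fresh samples.

1. Let $f(x)=\arg\max_kF_k(x)$. Start a list of tests with the functions $\mathbf 1\{f\ne k\}$, $k\in[K]$.
2. For each $k\ne k'$, estimate the mass of $O=\{F_k>\tau,\ F_{k'}>\tau\}$ within $\tau/(4K)$. Flag the pair if the estimate is at least $3\tau/(4K)$.
3. For each flagged pair, compute a Forster transform $(V,B)$ of a sample from $O$ (Appendix E), and put $\tilde x=Bx/\|Bx\|$. Add the tests $\mathbf 1_{O\cap V}(x)M(\tilde x)$ for all monomials $M$ of degree at most $J$.
4. Estimate $\mathbb E[(Z_k-F_k)\phi]$ within $\vartheta/4$ for every class $k$ and test $\phi$. If all estimates are below $3\vartheta/4$ in absolute value, return $f$.
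5. Otherwise choose one that is not. Add $\pm(\vartheta/2)\phi$ to $F_k$, with the sign of the estimate, and clip to $[-1,1]$.

## 5. Performance Analysis

**Theorem 1 (Performance of Algorithm 1).** *Assume model (1) with independent difficulty and $L=2$. Given $\gamma$ (or a positive lower bound used in its place), Algorithm 1 attains error at most $\epsilon$ with probability $0.99$ in time $\mathrm{poly}(d,K,b,1/\gamma,1/\epsilon)$. It can be implemented with polynomially many statistical queries of inverse-polynomial tolerance.*

The next theorem needs neither independent difficulty nor the top-two form of $\pi$.

**Theorem 2 (Performance of Algorithm 2).** *Fix $L$ and $0<\rho<\alpha\le1$. Assume that the ground truth is linear. Assume also that, given the task, the answers are i.i.d. from a task-dependent law $\pi$ with $\pi_g\ge\alpha$ and $\pi_k\le\rho$ for $k\neq g$. Algorithm 2 runs in time $\mathrm{poly}(b)\exp\big(O(\log^2d\,\log(K/\epsilon))\big)$. With probability $0.99$, its error is at most*
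$$\frac{1-\alpha}{\alpha\,\big(T_{L-1}(\sqrt{\alpha/\rho})^2-1\big)}+\epsilon\quad\text{if }L\ge2,\qquad\quad \frac{(K-1)\rho}{1-\rho}+\epsilon\quad\text{if }L=1 .$$

The proofs are in Appendices B and C. The bound for one answer becomes vacuous once $K\ge1/\rho$. Our main theorem shows that hardness sets in at this scale.

**Theorem 3 (Lower bounds for one answer).** *Assume model (1) with independent difficulty and $L=1$. Fix any laws of $p$ and $q$ with $\eta>0$, and reveal them to the learner.*

*(a) There is an absolute constant $c_0>0$ with the following property. Fix $K\ge1/(c_0\eta)$ and put $a=c_0\sqrt{\eta K}/\log(\eta K)$. Along a sequence $d\to\infty$ with $b=\mathrm{polylog}(d)$, consider any SQ algorithm that makes at most $d^{a}$ queries of tolerance $d^{-a}$. For some instance and some valid oracle, its accuracy is at most $1/K+o(1)$ with probability $1-o(1)$.*

*(b) Assume subexponential LWE (Appendix E), and fix $\delta\in(0,1)$. There is a sequence $d\to\infty$, with $K\to\infty$ and $K,b\le\mathrm{polylog}(d)$, along which no algorithm running in time $\exp((\log d)^{2-\delta})$ attains accuracy $K^{-1+\delta}$ with probability $2/3$ on all instances.*

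Taking $p\equiv1$ and $q\equiv1-\eta$ gives multi-class Massart noise whose rate is exactly $\eta$ at every point. Together, Theorems 1 and 3(b) determine the number of answers needed for polynomial-time learning. Under subexponential LWE, with independent difficulty, $\eta>0$ and $K$ part of the input, **that number is exactly two**.

The proof is in Appendix D, and its idea is as follows. Each class owns a block of features, which encrypts the bit "this class is the truth" under its own secret. A polynomial of low degree decrypts the bit, except on a rare tail event. When the block of the reported answer falls in its tail, another class becomes the truth and the reported answer becomes the confusing one. With many classes, these reassignments are spread so thinly that each task sees only a small noise rate. The reported answer nevertheless looks independent of the features.

The theorem also applies to the usual pipeline of aggregating first and training afterwards.

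**Corollary 1.** *Let $p\equiv1$, let difficulty be independent with $\eta>0$, and fix an odd $L\ge3$. Theorem 3(b) holds for every learner that sees only the features and the majority vote of the $L$ answers. By Theorem 1, two of the raw answers suffice.*

Indeed, the majority vote is a single answer from model (1), with $q$ replaced by $\mathbb P(\mathrm{Bin}(L,q)>L/2)$. This is less than one whenever $q<1$.

## 6. Discussion

With many choices, task-specific confusing answers create a computational barrier that lowering the noise rate to a smaller constant does not remove. Under independent difficulty, keeping two raw answers does remove it. This is a computational reason to release unaggregated annotations.

The lower bounds concern worst-case feature distributions, and they say nothing when $\eta K$ is small. We do not know whether Theorem 2 can be achieved in polynomial time, even for $K=3$, and we do not claim that its error bounds are optimal. Its running time exceeds the times excluded by Theorem 3. So the separation between one and two answers is proved only under independent difficulty.

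## A. Proof of Proposition 1

Given the task, $Z_k$ has mean $(\pi_k-u)(\pi_k-u-c)$. This vanishes for $k\notin\{g,h\}$. For $k=h$, averaging over $q$ gives
$$\bar p^2\,\mathbb E(1-q)^2-c\,\bar p\,\mathbb E(1-q)=0 .$$
For $k=g$ it gives $\Gamma=\bar p^2\mathbb Eq^2-c\,\bar p\,\mathbb Eq\le1$. Since $1-q<1/2$, we have $c\le\bar p/2$. Hence
$$\Gamma\ge\bar p^2\,\mathbb Eq\,(\mathbb Eq-\tfrac12)\ge\bar p\gamma/4\ge\gamma^2/4.\qquad\blacksquare$$

## B. Performance Analysis of Algorithm 1

Let $\epsilon'=\gamma\epsilon/4$, and suppose first that clean statistical queries are available. Estimate $\mathbb P(g\in\{k,k'\})$ for each pair, so as to keep all pairs of mass at least $2\epsilon'/K^2$ and none of mass below $\epsilon'/K^2$. Discarded pairs are compared arbitrarily.

Conditionally on a kept pair, the ground truth is a halfspace. A conditional query is a ratio of two clean queries. Fact 1 of Appendix E therefore learns the comparison to conditional error $\epsilon'/K^2$.

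The truth wins all its comparisons unless one of them errs. The combined classifier thus has error at most $\binom K2\cdot2\epsilon'/K^2\le\epsilon'$. This uses polynomially many clean queries, of some inverse-polynomial tolerance $\tau_0$.

Changing $(u,c,\Gamma)$ by at most $\Delta$ within the grid's range changes the right side of (3) by $O(K\Delta/\gamma^4)$. So a grid of polynomial size contains a point at which all clean queries are simulated within $\tau_0$. Runs at other grid points are stopped at the same time bound.

Finally, estimate all agreement rates within $\gamma\epsilon/4$. By (2), the selected classifier falls short of the truth's agreement rate by at most $3\gamma\epsilon/4$. By (2) again, its error is at most $\epsilon$. ∎

## C. Performance Analysis of Algorithm 2

The first lemma says that a polynomial weight of logarithmic degree can isolate one side of a hyperplane. It does not let us choose the side.

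**Lemma 1.** *Let $t\in[-1,1]$ be a random variable with $\mathbb Et^2\ge\sigma^2$, and let $\sigma,\delta\in(0,1/2]$. There are even integers $j,\ell$, a number $s\in[\sigma,1]$ and a sign $\varsigma$ such that $\Phi(t)=t^j(s+\varsigma t)^\ell$ satisfies*
$$j+\ell=O\big(\log\tfrac1\sigma\,\log\tfrac1\delta\big),\qquad \mathbb E\Phi\ge\sigma^{j+\ell},\qquad \mathbb E[\Phi\,\mathbf 1\{\varsigma t\le0\}]\le\delta\,\mathbb E\Phi .$$

*Proof.* Take the least even $\ell$ with $4(3/4)^\ell\le\delta$. The ratios $\varrho_j=\mathbb E|t|^{j+1}/\mathbb E|t|^j$ are nondecreasing by Cauchy–Schwarz, and they lie in $[\sigma,1]$ for $j\ge2$. Hence some $j\in\{2,2+\ell,2+2\ell,\dots\}$ with $j\le2+\ell\log_{3/2}(1/\sigma)$ satisfies $\varrho_{j+\ell}\le\frac32\varrho_j$.

Set $s=\varrho_j$, and let $\mathbb E^*$ denote expectation after reweighting by $t^j$. Then
$$\mathbb E^*|t|=s,\qquad \mathbb E^*|t|^\ell=\varrho_j\cdots\varrho_{j+\ell-1}\le(3s/2)^\ell .$$
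Jensen's inequality gives $\mathbb E^*(s+|t|)^\ell\ge(2s)^\ell$. So for one sign $\varsigma$ we have $\mathbb E^*(s+\varsigma t)^\ell\ge(2s)^\ell/2$.

On $\{\varsigma t\le0\}$ we have $|s+\varsigma t|\le\max(s,|t|)$, so this event contributes at most $2(3s/2)^\ell$. That is at most a $\delta$ fraction of the total. Finally, $\mathbb E\Phi\ge\mathbb E[t^j]\,(2s)^\ell/2\ge\sigma^{j+\ell}$. ∎

**Lemma 2.** *Assume (4). Take $\tau=\epsilon/(3K)$, $J=\lceil C\log d\,\log(1/\tau)\rceil$ and $\vartheta=\tau^2K^{-1}d^{-CJ}$, for a large constant $C$. With probability $0.99$, Algorithm 2 stops within the time in Theorem 2 and returns $f$ with*
$$\mathbb E\sum_{k\ne f(x)}Z_k\le\epsilon .$$

*Proof.* **Termination.** In an update, the true correlation is at least $\vartheta/2$ in absolute value, and $|\phi|\le1$. The potential $\sum_k\mathbb E(z_k-F_k)^2$ starts at no more than $K$ and falls by at least $\vartheta^2/4$ per update. Clipping cannot increase it. There are thus at most $4K/\vartheta^2$ updates, and each round has $K^2d^{O(J)}$ tests. Each $F_k$ is evaluated by replaying the updates. By Hoeffding's inequality, all estimates can be made accurate within the stated time.

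**No pair is flagged at termination.** At termination, all true correlations are at most $\vartheta$ in absolute value. Suppose that $(k,k')$ is flagged, so that $\mathbb P(O)\ge\tau/(2K)$.

Let $w\in V$ be a unit vector. By Fact 2, at least a $1/(4d^2)$ fraction of the sample from $O$ lies in
$$\{x\in V:\ \langle w,Bx\rangle^2\ge\|Bx\|^2/(4d)\}.$$
As $(V,B,w)$ varies, these sets have VC dimension $O(d^2)$. With a large enough polynomial sample, each such set therefore has probability at least $1/(8d^2)$ given $O$. Writing $\mathbb E'$ for expectation given $O\cap V$, we get
$$\mathbb P(O\cap V)\ge\frac{\tau}{16Kd^2},\qquad \mathbb E'\langle w,\tilde x\rangle^2\ge\frac1{32d^3}.$$

If $\langle w_k-w_{k'},x\rangle$ vanishes on $V$, then $k$ is never the truth there. Thus $z_k-F_k\le-\tau$ on $O\cap V$, and the constant monomial has correlation exceeding $\vartheta$ in absolute value. This is a contradiction.

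Otherwise, on $V$, this inner product has the sign of $t=\langle w,\tilde x\rangle$ for some unit $w\in V$. Apply Lemma 1 under $\mathbb E'$ with $\delta=\tau/4$. By exchanging $k$ and $k'$, we may assume $\varsigma=1$. Where $t>0$, class $k'$ is not the truth, so $z_{k'}-F_{k'}\le-\tau$. Elsewhere in $O$ this difference is at most 1. Hence
$$\mathbb E'[\Phi(t)(z_{k'}-F_{k'})]\le-\tfrac\tau2\,\mathbb E'\Phi\le-\tfrac\tau2(32d^3)^{-J/2}.$$
As a polynomial in $\tilde x$, $\Phi$ has coefficients of total absolute value at most $(2\sqrt d)^J$. Some listed monomial therefore has correlation at least $\tau^2K^{-1}d^{-O(J)}$ in absolute value, with an absolute implied constant. This exceeds $\vartheta$, again a contradiction.

**Conclusion.** Every set $O$ now has mass at most $\tau/K$. If $F_k(x)>\tau$ and $f(x)\ne k$, then $x$ lies in the set $O$ of the pair $(k,f(x))$. The tests $\mathbf 1\{f\neq k\}$ give
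$$\sum_k\mathbb E[Z_k\mathbf 1\{f\ne k\}]\le K\vartheta+K\tau+K^2\cdot\frac\tau K\le\epsilon.\qquad\blacksquare$$

**Proof of Theorem 2.** For $L\ge2$, let
$$\chi(t)=\tfrac12\big(T_{L-1}(2t/\rho-1)-1\big)=T_{L-1}(\sqrt{t/\rho})^2-1 .$$
This polynomial lies in $[-1,0]$ on $[0,\rho]$, and it is positive and increasing beyond $\rho$.

Expand $t\chi(t)$ and replace each $t^i$ by $\mathbf 1\{A_1=\dots=A_i=k\}$. The result is a bounded statistic with mean $\pi_k\chi(\pi_k)$ given the task. After division by a constant, it lies in $[-1,1]$ and satisfies (4). For every task,
$$\sum_{k\ne f(x)}\pi_k\chi(\pi_k)\ge-(1-\alpha)+\alpha\chi(\alpha)\,\mathbf 1\{f(x)\ne g\}.$$
Taking expectations and applying Lemma 2, with $\epsilon$ rescaled by a constant, proves the first bound.

For $L=1$, use $Z_k=\mathbf 1\{A_1=k\}-\rho$. Lemma 2 gives $\mathbb P(A_1\ne f(x))\le(K-1)\rho+\epsilon$. The left side is at least $(1-\rho)\,\mathbb P(f(x)\ne g)$, and rescaling $\epsilon$ proves the second bound. ∎

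## D. Proof of Theorem 3

Throughout, $n\to\infty$. The raw input is $\mathbf x=(\mathbf x_1,\dots,\mathbf x_K)$, with one block $\mathbf x_k\in\mathbb R^n$ per class. The secrets $s_1,\dots,s_K\in\{\pm1\}^n$ are independent and uniform. Both parts use the following embedding.

**Lemma 3.** *Let $\mathcal C\subset\mathbb R$ consist of $2R+1$ points at unit spacing. Let $0<\beta<1/4$, $0<\sigma\le n$ and $t_k=\sigma\langle s_k,\mathbf x_k\rangle$. Consider a law of $(\mathbf x,g,y)$ under which, almost surely, $\|\mathbf x\|_\infty\le n$ and*
$$\mathrm{dist}(t_g,\mathcal C)\le\beta,\qquad \mathrm{dist}(t_k,\mathcal C)\ge3\beta\ \ (k\neq g),\qquad \mathbb P(y=g\mid\mathbf x,g)=1-\eta .\tag{5}$$
*Let $A$ equal $y$ with probability $\bar p$ and be uniform otherwise. There is an explicit map $\Psi$, not depending on the secrets, such that $(\Psi(\mathbf x),A)$ is a one-answer observation from model (1) with independent difficulty and ground truth $g$. The parameters are*
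$$d=K\binom{n+4R+2}{n},\qquad b=O(R\log(n/\beta)).$$

*Proof.* Put $N=\lceil2n^2/\beta\rceil$. Let $\Psi$ list, for each block, all monomials of degree at most $4R+2$ in $\lfloor N\mathbf x_k\rfloor$. The number $\bar t_k=\sigma\langle s_k,\lfloor N\mathbf x_k\rfloor\rangle/N$ is within $\beta/2$ of $t_k$. Give class $k$ the score
$$-\prod_{c\in\mathcal C}\big((\bar t_k-c)^2-4\beta^2\big).$$
This is linear in $\Psi(\mathbf x)$. By (5), it is positive for $k=g$ and negative for $k\ne g$.

Draw $h$ from the conditional law of $y$ given $\mathbf x$, $g$ and $y\ne g$. Draw $q$ independently. Averaging (1) over $h$ and $q$ gives the law of $A$. ∎

### D.1 Proof of part (a)

Here $K$ is fixed, and $O_K(\cdot)$ hides constants depending on it. Put
$$\kappa=\sqrt{3/(\eta K)},\qquad R=\lceil\kappa n\rceil,\qquad \beta=2^{-n/5}.$$
Let $\nu$ be the triangular probability density on $[-\beta,\beta]$. For a secret $s$, write $t=\langle s,\cdot\rangle$. Define measures $\mu_0,\mu_1,\mu_*$ on $\mathbb R^n$ by the following densities with respect to $\mathcal N$:
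$$\mu_0:\sum_{|j|\le R}\nu(t-j),\qquad \mu_1:\sum_{|j|\le R}\nu(t-j-4\beta),\qquad \mu_*:\sum_{|j|>R}\nu(t-j).$$
Under $\mathcal N$ we have $t\sim N(0,n)$. Comparing a sum of Gaussian density values with an integral gives
$$\mu_*(\mathbb R^n)\le\mathbb P(|N(0,n)|>R-1)\le e^{-\kappa^2n/3}.\tag{6}$$

**Lemma 4.** *Fix $\phi:\mathbb R^n\to[-1,1]$. For large $n$, both $\int\phi\,d(\mu_1-\mu_0)$ and $\int\phi\,d(\mu_0+\mu_*-\mathcal N)$ have root mean square at most $2^{-n/6}$ over $s$.*

*Proof.* For a fixed frequency $\omega$, consider the $2^n$ functions $e^{2\pi i\omega\langle s,\cdot\rangle}$ in $L^2(\mathcal N)$. Their Gram matrix is the $n$-th tensor power of the $2\times2$ matrix with diagonal entries 1 and off-diagonal entries $e^{-8\pi^2\omega^2}$. Its norm is $(1+e^{-8\pi^2\omega^2})^n$. So for $|\omega|\ge1$, the integral $\int\phi\,e^{2\pi i\omega t}\,d\mathcal N$ has root mean square at most $2^{-0.45n}$.

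The Fourier transform of $\nu$ satisfies $0\le\hat\nu\le1$ and $\int\hat\nu=\sum_{m\in\mathbb Z}\hat\nu(m)=1/\beta$. The density of $\mu_0+\mu_*-\mathcal N$ is $\sum_{m\ne0}\hat\nu(m)e^{2\pi imt}$. Minkowski's inequality bounds the second integral by $\beta^{-1}2^{-0.45n}=2^{-n/4}$ in root mean square.

The density of $\mu_1-\mu_0$, as a function of $t$, has Fourier transform of modulus at most $(2R+1)\hat\nu(\omega)\min(2,8\pi\beta|\omega|)$. Frequencies $|\omega|<1$ contribute $O(R\beta)$. The others contribute $O(R\,2^{-n/4})$. ∎

**The coupling.** For each $E\subset[K]$ with $|E|\le\eta K$, define a law $W_E(g,y)$ as follows. Draw $g$ uniformly from $[K]\setminus E$. Given $g$:

- set $y=g$ with probability $1-\eta$;
- give each label in $E$ probability $1/K$;
- spread the remaining probability $\eta-|E|/K$ evenly over the other labels.

By symmetry, **$y$ is uniform on $[K]$ whatever $E$ is**.

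Now define a measure on $(\mathbf x,g,y)$, using the secret $s_k$ in block $k$:
$$\mathcal P=\sum_{|E|\le\eta K}W_E(g,y)\ \mu_1(d\mathbf x_g)\prod_{k\in E}\mu_*(d\mathbf x_k)\prod_{k\notin E\cup\{g\}}\mu_0(d\mathbf x_k).$$
After normalization, it satisfies (5) with $\sigma=1$ and $\mathcal C=\{j+4\beta:|j|\le R\}$.

**Comparison with independent labels.** Let $\mathcal P_0$ be the law under which $\mathbf x\sim\mathcal N^{\otimes K}$ and $y$ is independent and uniform. Fix a query $\phi(\mathbf x,y)$. We transform $\int\phi\,d\mathcal P$ into $\int\phi\,d\mathcal P_0$ in three steps. All block measures have mass at most 2, by Lemma 4 with $\phi=1$.

1. In each term, replace $\mu_1$ by $\mu_0$. Conditionally on the other secrets, Lemma 4 applies to block $g$. The total change has root mean square $O_K(2^{-n/6})$.
2. The measure on $\mathbf x$ no longer depends on $g$, and $\sum_gW_E(g,y)=1/K$. Add the missing sets $E$ with $|E|>\eta K$. By (6), their mass is $O_K(e^{-n})$. The measure on $\mathbf x$ is now $(\mu_0+\mu_*)^{\otimes K}$.
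3. Replace $\mu_0+\mu_*$ by $\mathcal N$, one block at a time, using Lemma 4.

Thus
$$\Big(\mathbb E_{s_1,\dots,s_K}\Big|\int\phi\,d\mathcal P-\int\phi\,d\mathcal P_0\Big|^2\Big)^{1/2}=O_K(2^{-n/6}).\tag{7}$$
The mass of $\mathcal P$ does not depend on the secrets, so it is $1+O_K(2^{-n/6})$. The event $\|\mathbf x\|_\infty>n$ has mass $e^{-\Omega(n^2)}$. We delete this event and normalize. This preserves (7), and Lemma 3 turns the result into a valid instance. Every query on $(\Psi(\mathbf x),A)$ is a query on $(\mathbf x,y)$.

**The oracle.** Fix the learner's randomness, and answer its queries according to $\mathcal P_0$. Its queries and its output $f$ then do not depend on the secrets. Suppose it makes at most $2^{n/12}$ queries of tolerance $2^{-n/12}$. By (7) and Chebyshev's inequality, all answers are valid except with probability $O_K(2^{-n/12})$.

By (6), the terms with $E\ne\emptyset$ have mass $o(1)$. In the term $E=\emptyset$, $g$ is uniform. Replacing $\mu_1$ by $\mu_0$ makes $\mathbf x$ independent of $g$, and by Lemma 4 it changes the accuracy of $f$ by $o(1)$ in root mean square. So the accuracy is at most $1/K+o(1)$ with probability $1-o(1)$. Averaging gives a fixed choice of secrets with this property.

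Finally, $\kappa$ is small when $c_0$ is small. For large $n$ we then have $\log d\le C\kappa\log(1/\kappa)\,n$, with $C$ absolute. Hence $d^a\le2^{n/12}$ if $c_0$ is small enough. ∎

### D.2 Proof of part (b)

In the coupling above, the content of each block depends on the tail events of all other blocks. A reduction that lacks one secret cannot directly sample it. We replace it by a sequential coupling, in which each block depends only on earlier ones.

Put $\sigma=\log n$, $R=\lceil\sqrt n\log^2n\rceil$, $\beta=1/n$ and $\mathcal C=\{-R,\dots,R\}$. For a block with secret $s$, write $t=\sigma\langle s,\cdot\rangle$. Call the block *readable* if $\mathrm{dist}(t,\mathcal C)\le\beta$.

**Lemma 5.** *For large $n$, there are laws $D_0(s),D_1(s)$ on $\mathbb R^n$, with densities at most $2n$ with respect to $\mathcal N$, such that:*

1. *Under $D_0$, $\mathrm{dist}(t,\mathcal C)\ge3\beta$ almost surely.*
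2. *The restriction of $D_1$ to unreadable blocks has mass $\zeta=o(1)$ and density $r\le3n$ with respect to $D_0$.*
3. *A polynomial-time procedure takes $i\in\{0,1\}$ and a stream of samples. On LWE samples with secret $s$ it outputs $D_i(s)$, and on uniform samples it outputs $\mathcal N$. Both statements hold up to total variation $e^{-\Omega(n^2)}$.*

*Proof.* Condition the LWE noise on $|e|\le\beta/2$, at a cost of $e^{-\Omega(n^2)}$ per sample. Let $\nu$ be the density of $U-e$, where $U$ is uniform on $[-\beta/2,\beta/2]$. It is supported on $[-\beta,\beta]$ and bounded by $n$.

Let $\xi$ be uniform on $[-\Lambda,\Lambda]$, where $\Lambda=1/(2R+1)$. Define $D_i$ to have density proportional to $f_i(t)$ with respect to $\mathcal N$, where
$$f_1(t)=\sum_{j\in\mathbb Z}\nu(t-j),\qquad f_0(t)=\mathbb E_\xi\, f_1\big((1+\xi)t-\tfrac12\big).$$
Under $\mathcal N$, the variable $(1+\xi)t$ modulo one has density $1+o(1)$, uniformly. So both normalizing constants are $1+o(1)$.

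The value $f_0(t)$ is the average of $f_1(\cdot-\frac12)$ over the interval $I=[t-\Lambda|t|,\,t+\Lambda|t|]$. Suppose that $t$ is within $3\beta$ of some $j\in\mathcal C$. Then all of $I$ is within
$$\tfrac12-\tfrac1{4R+2}+4\beta<\tfrac12-\beta$$
of $j$, and so $f_0(t)=0$. This proves item 1.

An unreadable block in the support of $D_1$ has $|t|\ge R+\frac12$. Then $|I|\ge1$, and periodicity gives $f_0(t)\ge\lfloor|I|\rfloor/|I|\ge\frac12$. Hence $r\le3n$. As in (6),
$$\zeta\le2\,\mathbb P(|N(0,\sigma^2n)|>R-1)=o(1).$$
This proves item 2.

For item 3, take a sample $(\mathbf z,v)\in[0,1)^n\times[0,1)$. Set $\sigma'=\sigma$ if $i=1$. Set $\sigma'=(1+\xi)\sigma$, with a fresh $\xi$, if $i=0$. Let $\varphi$ be the density of $N(0,\sigma'^2I_n)$, and let $G(\mathbf z)=\sum_{\mathbf j\in\mathbb Z^n}\varphi(\mathbf z+\mathbf j)$. Poisson summation gives $G\le2$.

Keep the sample with probability $G(\mathbf z)/2$. If it is kept, draw $\mathbf j$ with probability $\varphi(\mathbf z+\mathbf j)/G(\mathbf z)$. The block $(\mathbf z+\mathbf j)/\sigma'$ then has law exactly $\mathcal N$. In the LWE case it satisfies $v\equiv(\sigma'/\sigma)t+e\pmod 1$.

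Accept the block if, modulo one, $v$ is within $\beta/2$ of $0$ (for $i=1$) or of $\frac12$ (for $i=0$). With respect to $\mathcal N$, accepted blocks have subprobability density $(\beta/2)f_i(t)$ in the LWE case and $\beta/2$ in the uniform case. Repeating up to $n^3$ times proves item 3. ∎

**The sequential coupling.** Fix an integer $C\ge3$ with $1/(C+1)<\delta$, and put
$$\lambda=n^{-C},\qquad K=n^{C+1},\qquad \theta=\frac{\eta}{1-\eta}<1,\qquad m_k=\lambda(1-\lambda)^{k-1}.$$
Draw $y\in\{1,2,\dots\}$ with $\mathbb P(y=k)=m_k$, and set $P_1=0$. For $k=1,\dots,K$, as long as the process has not finished, do the following.

1. *Mark* block $k$ with probability
$$0\ \text{ if }y>k,\qquad \min\Big(1,\frac{P_k}{\theta m_k}\Big)\ \text{ if }y=k,\qquad \min\Big(1,\frac{\theta m_k}{P_k}\Big)\ \text{ if }y<k .$$
2. Draw $\mathbf x_k$ from $D_1(s_k)$ if it is marked, and from $D_0(s_k)$ otherwise.
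3. If $\mathbf x_k$ is readable, *finish* with $g=k$, and draw all later blocks from their laws $D_0$.
4. Otherwise let $r_k=r(\mathbf x_k)$ and $a_k=\min(m_k,P_k/\theta)$, and set
$$P_{k+1}=(P_k-\theta a_k)+(m_k-a_k)+(1+\theta)a_kr_k .\tag{8}$$

One can view $P_k$ as a queue of earlier answers that still need a ground truth. Class $k$ takes $\theta$ units from the queue for each unit of its own answers.

**Lemma 6.** *Conditionally on finishing, $(\mathbf x,g,y)$ satisfies (5). For large $n$, the process finishes with probability at least $1-2^{-n}$.*

*Proof.* **The noise rate.** We take densities of $(\mathbf x_1,\dots,\mathbf x_{k-1})$ with respect to the product of the laws $D_0$. For $\ell\ge k$, the event $\{y=\ell\}$ has density $m_\ell$, since no block has yet been marked.

We claim that the event $\{y<k,\text{ not finished before }k\}$ has density $P_k$. This is clear for $k=1$. If it holds at $k$, then block $k$ is marked with density $\theta a_k$ on $\{y<k\}$ and with density $a_k$ on $\{y=k\}$. A marked, unreadable block multiplies the density by $r_k$. An unmarked block multiplies it by one. Summing these contributions gives (8), which proves the claim.

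Consequently, at every $\mathbf x$ with $g=k$, the events $\{y=k\}$ and $\{y<k\}$ have densities in the ratio $a_k:\theta a_k$, and $y>k$ is impossible. So
$$\mathbb P(y=g\mid\mathbf x,g)=\frac1{1+\theta}=1-\eta .$$
Block $g$ is readable. Every other block either comes from $D_0$ or has $|t_k|\ge R+\frac12$. This gives the distance conditions in (5).

**Stability of the queue.** Consider the recursion (8) under the product of the laws $D_0$. There the $r_k$ are independent, lie in $[0,3n]$, and have mean $\zeta\le\theta/8$. Put $Q_k=P_k/m_k$ and $H=\theta/(8\lambda)$.

If $Q_k<\theta$, then $Q_{k+1}\le7n$. If $\theta\le Q_k\le H$, then
$$Q_{k+1}-Q_k=\frac{\lambda Q_k-\theta+(1+\theta)r_k}{1-\lambda}\le3r_k-\frac{7\theta}8 .$$
So if some $Q_k$ exceeds $H$, some sum of consecutive terms $3r_i-7\theta/8$ is at least $H-7n$. The bound $e^u\le1+2u$ on $[0,1]$ gives
$$\mathbb E\exp\Big(\frac{3r_i-7\theta/8}{9n}\Big)\le1 .$$
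By Markov's inequality and a union bound, such an overflow has probability at most
$$K^2e^{-(H-7n)/(9n)}=e^{-\Omega(n^2)}.$$

We transfer this bound to the actual process. The event "not finished before $k$" has density
$$P_k+(1-\lambda)^{k-1}=(1+\lambda Q_k)(1-\lambda)^{k-1}.$$
At the first overflow we have $Q_k\le H+9n$, so this density is at most 2. If there is no overflow, it is at most $2e^{-n}$ at $k=K+1$. The probability of not finishing is therefore at most $2e^{-\Omega(n^2)}+2e^{-n}\le2^{-n}$. ∎

Finishing and the bound $\|\mathbf x\|_\infty\le n$ are events determined by $\mathbf x$. Conditioning on both preserves (5) and changes the law by at most $2^{1-n}$ in total variation. Lemma 3 then gives a valid instance. Its parameters satisfy
$$\sqrt n\le\log d=O(\sqrt n\log^3n),\qquad K,b\le\mathrm{polylog}(d).$$

**The reduction.** Suppose that a learner violates part (b). For large $n$, it runs in time at most $2^{n^{1-\delta/3}}$.

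For $0\le i\le K$, define a law $\mathcal H_i$ of $(\mathbf x,y)$. Generate $y$ and the first $i$ blocks by the process above, and draw the remaining blocks from $\mathcal N$. Finally, replace $y$ by $\min(y,K)$.

Given samples from $\mathcal H_i$, with the secrets fixed across samples, run the following test. Train the learner on $(\Psi(\mathbf x),A)$, enforcing its time bound. Estimate $\mathbb P(f(\Psi(\mathbf x))=y)$ within $\lambda/2$ on fresh samples. Accept if the estimate exceeds $2\lambda$.

Under $\mathcal H_0$, $y$ is independent of $\mathbf x$, and each value has probability at most $\lambda$. The test thus accepts with probability $o(1)$.

Under $\mathcal H_K$, the learner's entire sample is within $o(1)$ in total variation of a sample from a valid instance. When the learner succeeds, its agreement with $y$ is at least
$$(1-\eta)K^{-1+\delta}-2^{1-n}\gg\lambda .$$
The test thus accepts with probability at least $2/3-o(1)$.

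It remains to interpolate. Choose $i$ uniformly from $[K]$, and draw $s_1,\dots,s_{i-1}$ ourselves. For each task, these secrets suffice to generate $y$, the first $i-1$ blocks and the mark of block $i$. Generate block $i$ from the challenge stream by Lemma 5, and draw the later blocks from $\mathcal N$. This yields $\mathcal H_i$ on an LWE stream and $\mathcal H_{i-1}$ on a uniform stream. Summing over $i$, the test distinguishes the two streams with advantage $\Omega(1/K)$.

The densities involved are explicit one-dimensional integrals. The recursion (8) and the marking probabilities amplify numerical errors by at most $2^{\mathrm{poly}(n)}$, so $\mathrm{poly}(n)$ bits of precision suffice. The total time is $2^{O(n^{1-\delta/3})}$, which contradicts Fact 3. ∎

## E. Useful Facts

**Fact 1** (Blum et al., 1998). Halfspaces over $b$-bit inputs in dimension $d$ can be learned to error $\epsilon$, under any distribution, by an SQ algorithm. Its running time and inverse tolerance are $\mathrm{poly}(d,b,1/\epsilon)$.

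**Fact 2** (Forster transform; Diakonikolas et al., 2021). Given a multiset of nonzero points in $\mathbb Z^d$, a polynomial-time algorithm finds a nonzero subspace $V$ and an invertible linear map $B:V\to V$ with the following properties. The subspace contains at least a $\dim(V)/d$ fraction of the points. Over those points, the second-moment matrix of $Bx/\|Bx\|$ is at least $I_V/(2\dim V)$.

**Subexponential LWE** (Diakonikolas et al., 2022, Section 2). Consider LWE in dimension $n$, with any polynomially bounded modulus and discrete Gaussian noise of parameter $C\sqrt n$, for a sufficiently large constant $C$. The assumption is that, for every $c\in(0,1)$, no algorithm running in time $2^{O(n^c)}$ distinguishes its samples from uniform with advantage $2^{-O(n^c)}$. We use only the following consequence, which is the lemma that follows the assumption in that paper.

**Fact 3.** Assume subexponential LWE, and let $s$ be uniform in $\{\pm1\}^n$. Consider samples $(\mathbf z,\ \langle s,\mathbf z\rangle+e\bmod1)$, where $\mathbf z$ is uniform on $[0,1)^n$ and $e$ is centered Gaussian with standard deviation $n^{-2}$. For every $c\in(0,1)$, no algorithm running in time $2^{O(n^c)}$ distinguishes them from uniform samples with advantage $1/\mathrm{poly}(n)$.
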